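\documentclass[aps,10pt,a4paper,amsmath,amssymb,notitlepage,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\pY}{\overleftarrow{Y}}
\newcommand{\fY}{\overrightarrow{Y}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{The thermodynamic cost of pattern generation to first order in speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pattern generator dissipates work when it discards cryptic information, and in the quasistatic limit a suitable memory removes this cost.
Here, I determine what remains when each word must be written in a long but finite time $\tau$.
The generator is a Markov jump process with constrained tape rates and an arbitrarily fast finite memory.
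For every pattern with finitely many causal states, and a square-root rate constraint, the least dissipation of exact generation over all memories and protocols is $(c_-+o(1))k_{\rm B}T/\tau$.
The coefficient $c_-$ is the mean squared thermodynamic length from the default word distribution to the distribution of the next word given the pattern's retrodictive state.
If vanishing errors are allowed, the same formula holds for Glauber and Metropolis constraints, and for every stationary pattern whose retrodictive probabilities have singular distributions.
I show that this singularity assumption cannot be dropped, and that delay buffers can miss the optimum by an arbitrarily large factor.
\end{abstract}

\maketitle

\section{Introduction}
Writing a correlated sequence onto a tape changes the tape's entropy, and so carries a work cost set by Landauer's principle~\cite{Landauer}.
A machine that sees only $k$ symbols at a time, and has a finite memory, may have to pay more~\cite{GTVG,BMC}.
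Garner~\cite{Garner} identified the surplus with the \emph{discarded cryptic information} of the memory (Theorem~1 there).
For patterns with finitely many causal states, a delay buffer makes the surplus as small as desired (Theorem~2 there).
Generators built on retrodictive states also avoid it~\cite{BMC}, and Loomis and Crutchfield~\cite{LC} proved that it vanishes only for retrodictive generators.
These results describe quasistatic machines.
In particular, Ref.~\cite{Garner} assumes that Landauer's bound can be saturated, and sets aside the cost of finishing in a limited time.

That cost is well understood for a single operation between prescribed distributions.
It is governed by thermodynamic length~\cite{SB,SC}, speed limits~\cite{SFS} and optimal transport~\cite{Dechant,VS}, including for bipartite systems~\cite{KFS}.
Finite-time bounds are also known for a particular autonomous tape machine~\cite{CCM}.
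For a generator, however, the endpoints are not prescribed.
The designer chooses the memory, may enlarge it without limit as the machine is slowed, and may discard a little cryptic information in return for a cheaper protocol.
A fundamental bound must hold across all of these choices.

In this article, I solve this joint optimization to first order in the writing speed, for jump processes with constrained tape rates and a fast memory.
For a pattern with finitely many causal states, written exactly under the square-root rate law defined below, the least work per word of $k$ symbols obeys
\begin{equation}
\label{eq:main}
\beta W_{\min}(\tau)=k\left[H(X_{\rm dflt})-h_Y\right]
+\frac{1}{\tau}\,\E\,\Len^2\big(q,\PP(Y_1|S^-)\big)+o(1/\tau).
\end{equation}
The first term is the quasistatic minimum of Ref.~\cite{Garner}.
In the second, $\Len$ is the thermodynamic length of the tape, $q$ is the distribution of a default word, $Y_1$ is the next word, and $S^-$ is the retrodictive state.

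I first set out the model (Section~\ref{sec:setting}).
I then prove a lower bound that holds for memories of any size (Section~\ref{sec:cost}), and construct generators that meet it (Section~\ref{sec:min}).
When vanishing errors are allowed, both steps extend to other rate laws and to a larger class of \emph{singular} patterns.
I show that delay buffers can be far from optimal (Section~\ref{sec:buffer}), and that outside the singular class the coefficient in Eq.~\eqref{eq:main} can be beaten (Section~\ref{sec:nonsing}).
The technical proofs are in the appendices.

\section{Setting}
\label{sec:setting}
\subsection{Patterns and retrodictive states.}
A \emph{pattern} is a stationary process on a finite alphabet, with entropy rate $h_Y$.
We fix the word length $k$ and count steps in words.
Thus $Y_n$ is the $n$th word, $\pY=\cdots Y_{-1}Y_0$ is the past, $\fY=Y_1Y_2\cdots$ is the future, and $h=kh_Y$ is the entropy rate per word.
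Unwritten symbols are independent copies of $X_{\rm dflt}$, and $q$ is the distribution of an unwritten word.
Logarithms are natural, $\beta=1/k_{\rm B}T$, and $\KL$ is relative entropy.

The \emph{retrodictive state}~\cite{CEM} is the conditional distribution $S^-:=\PP(\pY\in\cdot\,|\fY)$.
Its marginal on the last $L$ words is the random probability vector $\xi^L:=\PP(Y_{-L+1:0}=\cdot\,|\fY)$.

\begin{definition}
A pattern is \textbf{singular} if every coordinate of every $\xi^L$ has a distribution that is singular with respect to Lebesgue measure.
\end{definition}

Every pattern with finitely many causal states is singular (Lemma~\ref{lem:merge}).
For a hidden Markov pattern, $\xi^L$ is linear in the posterior of the hidden state given $\fY$.
Such a pattern is therefore singular whenever this posterior lies in a set of Hausdorff dimension less than one.

\subsection{Driven generators.}
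A \emph{model} is a finite memory $R$, with a transition rule $\PP(Y_1,R_1|R_0)$ and a stationary memory distribution.
To assign it a speed, we must specify its dynamics within a step.

\begin{definition}
\label{def:gen}
A \textbf{driven generator} of duration $\tau$ is a Markov jump process $Z(t)=(R(t),X(t))$, $0\le t\le\tau$, of a finite memory and one word, such that:
\begin{enumerate}
\item It starts from $R(0)=R_0$ and an independent word $X(0)\sim q$.
It ends with $X(\tau)=Y_1$ and $R(\tau)=R_1$, where $R_1$ is distributed as $R_0$.
The same protocol is applied to each word in turn.
\item Each jump changes either the memory or one symbol of the word.
The rates $w_{zz'}(t)$ may vanish, and may diverge at finitely many times, but the expected number of jumps is finite.
\item The rates $w,w'$ of any symbol change and its reverse obey a fixed one of the three \textbf{rate laws} below.
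The memory's rates are unconstrained.
\end{enumerate}
\end{definition}

\begin{center}
\begin{tabular}{l|c|c}
Rate law & Constraint & Mobility $m(a,b)$\\ \hline
Square-root & $ww'\le1$ & $\sqrt{ab}$\\
Glauber & $w+w'\le1$ & $ab/(a+b)$\\
Metropolis & $\max(w,w')\le1$ & $\min(a,b)$
\end{tabular}
\end{center}

The constraint fixes the unit of time.
The square-root law limits the symmetric part of the rates, the quantity held fixed in Ref.~\cite{RS}.
Each mobility is concave, nondecreasing, homogeneous of degree one, and at most $(a+b)/2$.
Write $p_z$ for the probability of state $z$ and $f_{zz'}=p_zw_{zz'}$ for the flux from $z$ to $z'$.
For a symbol change, the rate law implies
\begin{equation}
\label{eq:flux}
\min(f_{zz'},f_{z'z})\le m(p_z,p_{z'}).
\end{equation}
Conversely, the rate law holds if $p_z,p_{z'}>0$ and both fluxes are at most $m(p_z,p_{z'})$.

As in Ref.~\cite{Garner}, all states have equal energy at the start and end of a step.
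The work is then given by the usual entropy balance~\cite{Seifert}:
\begin{equation}
\label{eq:work}
\beta W=H(Z(0))-H(Z(\tau))+\Sigma,\qquad
\Sigma:=\int_0^\tau\sum_{z\ne z'}f_{zz'}\ln\frac{f_{zz'}}{f_{z'z}}\,dt\ge0 .
\end{equation}
The \emph{dissipation} is $\sigma:=\beta W-[H(q)-h]$, where $h$ refers to the pattern that the generator actually writes.

With bounded rates, a default word has a positive chance of surviving the step, so some patterns cannot be written exactly.
We therefore also use a weaker requirement.

\begin{definition}
A sequence of driven generators with $\tau\to\infty$ is \textbf{faithful} to a pattern if the block probabilities and the entropy rate of their outputs converge to those of the pattern.
\end{definition}

The memory may grow at any rate along such a sequence.

\subsection{Thermodynamic length.}
Write $x\sim x'$ when two words differ in one symbol, and let $d$ be the number of neighbours of a word.
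A \emph{current} is an antisymmetric function $J_{xx'}$ on neighbouring pairs, and $(\dv J)_x:=\sum_{x'\sim x}J_{xx'}$.
For nonnegative vectors $a,b$ of equal total mass, put
\begin{equation}
\label{eq:length}
\Len^2(a,b):=\inf\int_0^1\sum_{\{x,x'\}:\,x\sim x'}\frac{J_{xx'}^2}{m(p_x,p_{x'})}\,ds ,
\end{equation}
with $0/0=0$.
The infimum is over absolutely continuous curves $p\ge0$ from $a$ to $b$ with $\dot p+\dv J=0$, and we call the integral the \emph{action}.
This is a discrete transport distance of the kind introduced in Ref.~\cite{Maas}.
The function $\Len^2$ is convex and continuous (Lemma~\ref{lem:length}).
For a single bit, $\Len$ is the integral of $dp/\sqrt{m(p,1-p)}$ between the two biases.

Three averages of this length will appear:
\begin{equation}
c_+:=\E\,\Len^2\big(q,\PP(Y_1|\pY)\big),\qquad
c_-:=\E\,\Len^2\big(q,\PP(Y_1|S^-)\big),\qquad
c_{\rm buf}:=\E\,\Len^2(q,\delta_{Y_1}),
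\end{equation}
where $\delta_y$ is the point mass at $y$.
Since $\pY\to S^-\to Y_1$ is a Markov chain, convexity gives $c_+\le c_-\le c_{\rm buf}$.
Moreover, $c_+>0$ unless the pattern is the default sequence itself.

\section{Thermodynamic bounds}
\subsection{The work cost of driven generators.}
\label{sec:cost}
Our starting point is Theorem~1 of Ref.~\cite{Garner}, with the entropy production $\Sigma$ retained.
I include a short derivation, since we need three forms of the result.

\begin{lemma}
\label{lem:D}
For any model, the discarded cryptic information $D:=I(\pY;R_0|\fY R_1)$ satisfies
\begin{equation}
\label{eq:D}
D=I(\pY;R_0|Y_1R_1)=h-H(Y_1|R_1),\qquad H(Y_{-L+1:0}|R_0)\ge L(h-D).
\end{equation}
For a driven generator, $\sigma=D+\Sigma$.
\end{lemma}
\begin{proof}
Given $R_1$, the words after $Y_1$ are independent of everything earlier, which gives the first equality.
Next, by the Markov property and stationarity,
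\[
I(\pY;R_0|Y_1R_1)=I(\pY;R_0)-I(\pY;Y_1R_1)=I(\pY Y_1;R_1)-I(\pY;Y_1R_1).
\]
By the chain rule, this equals $I(Y_1;R_1)-I(\pY;Y_1)=h-H(Y_1|R_1)$.
The inequality follows by summing $H(Y_{-i}|Y_{-i+1:0}R_0)\ge H(Y_{-i}|R_{-i})$ over $0\le i<L$.
Finally, $H(Z(0))-H(Z(\tau))=H(q)-H(Y_1|R_1)$ in Eq.~\eqref{eq:work}.
\end{proof}

A designer might hope to accept $D$ of order $1/\tau$ in return for a larger saving in $\Sigma$.
For singular patterns, this cannot take $\Sigma$ below $c_-/\tau$ at leading order.

\begin{theorem}
\label{thm:lower}
Under any of the three rate laws, every sequence of generators faithful to a singular pattern satisfies
\begin{equation}
\liminf_{\tau\to\infty}\tau\sigma\ge c_- .
\end{equation}
If $\tau D$ is bounded, then already $\liminf\tau\Sigma\ge c_-$.
\end{theorem}
\begin{proof}
It suffices to prove the second claim, because $\tau D$ is bounded along any subsequence on which $\tau\sigma$ is bounded.
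Fix $L$, let $U:=Y_{-L+1:0}$ be the last $L$ words written, and put $\eta:=\PP(U=\cdot\,|R_0)$.
We verify the hypotheses of the speed limit in Lemma~\ref{lem:speed}.

First, the information about $U$ lost during a step is $I(U;R_0|Y_1R_1)\le D=O(1/\tau)$.

Second, we show that $(\eta,Y_1)$ converges in distribution to the pair $(\xi^L,Y_1)$ of the target pattern.
Let $\zeta_j:=\PP(U=\cdot\,|Y_{1:j})$, computed for the generator's output.
Since $U\to R_0\to Y_{1:j}$ is a Markov chain, Eq.~\eqref{eq:D} gives
\[
\E\,\KL(\eta\|\zeta_j)=H(U|Y_{1:j})-H(U|R_0)\le H(U|Y_{1:j})-Lh+LD .
\]
By faithfulness, the right side tends to the target's value of $H(U|Y_{1:j})-Lh$, which vanishes as $j\to\infty$.
For fixed $j$, the pair $(\zeta_j,Y_1)$ converges in distribution to its counterpart for the target.
That counterpart converges almost surely to $(\xi^L,Y_1)$ as $j\to\infty$.
Pinsker's inequality now gives the required convergence.

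Lemma~\ref{lem:speed} thus yields $\liminf\tau\Sigma\ge\E\,\Len^2(q,\PP(Y_1|\xi^L))$.
The $\sigma$-algebras generated by $\xi^L$ increase to that of $S^-$.
By martingale convergence and the continuity of $\Len^2$, the bound tends to $c_-$ as $L\to\infty$.
\end{proof}

\subsection{Minimizing the work cost.}
\label{sec:min}
To meet this bound, the memory must know enough about the future to retrodict the past, and as little else about the next word as possible.
For patterns with finitely many causal states, we obtain such a memory by merging states of a long delay buffer.

\begin{theorem}
\label{thm:main}
(i) Suppose the pattern has finitely many causal states and the tape obeys the square-root law.
Let $W_{\min}(\tau)$ be the infimum of the work over all driven generators of duration $\tau$ that write the pattern exactly.
Then
\begin{equation}
\beta W_{\min}(\tau)=k\left[H(X_{\rm dflt})-h_Y\right]+\frac{c_-+o(1)}{\tau}.
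\end{equation}
(ii) For every pattern and each of the three rate laws, there is a faithful family of generators, defined for all large $\tau$, with $\limsup\tau\sigma\le c_-$.
For singular patterns, $c_-$ is thus the optimal coefficient of faithful generation.
\end{theorem}
\begin{proof}
The lower bounds come from Theorem~\ref{thm:lower}.

For the upper bounds, take any model and implement it as follows.
Holding $R_0=r$, drive the word from $q$ to $\PP(Y_1|R_0=r)$ using Lemma~\ref{lem:drive}.
Then freeze the word and draw $R_1$ from $\PP(R_1|R_0Y_1)$ using Lemma~\ref{lem:mem}.
This gives
\begin{equation}
\label{eq:impl}
\tau\Sigma\le\E\,\Len^2\big(q,\PP(Y_1|R_0)\big)+o(1),
\end{equation}
where the $o(1)$ does not depend on the model.
Under the square-root law, the model is realized exactly.

Under the other laws, the distribution of the written word is off by $O(\tau^{-2})$.
In that case the final memory operation first draws an ideal word from a maximal coupling with the written one, and uses the ideal word in its update.
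The model then runs undisturbed internally, and each written word differs from the ideal one with probability $O(\tau^{-2})$.
By Fano's inequality, $h$ and $H(Y_1|R_1)$ change by $O(\tau^{-2}\ln\tau)$, and hence so does $D$.

Lemma~\ref{lem:merge} for (i), and Lemma~\ref{lem:coarse} for (ii), supply a sequence of models with $D\to0$ and $\limsup\E\,\Len^2(q,\PP(Y_1|R_0))\le c_-$.
Since the errors above are independent of the model, we may move along this sequence as $\tau$ grows, fast enough that the model in use has $D\le\tau^{-2}$.
Lemma~\ref{lem:D} and Eq.~\eqref{eq:impl} then give $\limsup\tau\sigma\le c_-$.
\end{proof}

As an example, take $k=1$, a uniform default bit and the Glauber law.
The perturbed coin is the binary Markov chain that flips with probability $p\in(0,1)$.
For $p\ne1/2$, its retrodictive state is equivalent to $Y_1$, so $c_-=\pi^2/4$ for every such $p$.
In contrast, $c_+=\arcsin^2(1-2p)$ vanishes as $p\to1/2$.
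At sufficiently low speed, an arbitrarily weak correlation therefore causes as much dissipation as writing a predetermined bit.

\subsection{The cost of a delay buffer.}
\label{sec:buffer}
A delay buffer of at least one word holds $Y_1$ before writing it.
This foreknowledge is free in the quasistatic limit, but it has a price at first order.

\begin{theorem}
\label{thm:buffer}
Consider a faithful sequence, under any of the three rate laws, in which some function of $R_0$ equals $Y_1$ with probability $1-O(\tau^{-2})$.
Then $\liminf\tau\Sigma\ge c_{\rm buf}$.
\end{theorem}
\begin{proof}
Let $U$ be that function.
The information about $U$ lost during a step is at most $H(U|Y_1)=O(\tau^{-2}\ln\tau)$.
The initial posterior of $U$ is $\delta_U$, and $(\delta_U,Y_1)$ converges in distribution to the target's $(\delta_{Y_1},Y_1)$.
The claim follows from Lemma~\ref{lem:speed}.
\end{proof}

Consider the Nemo process~\cite{MEJC}, also used as an example in Ref.~\cite{Garner}, with all branching probabilities set to $1/2$.
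State $A$ either emits $1$ and stays, or emits $0$ and moves to $B$.
State $B$ emits $0$ and moves to $C$, which emits a fair bit and returns to $A$.
The stationary distribution is $(1/2,1/4,1/4)$.
The likelihoods of a future under $(A,B,C)$ are proportional to $(1,0,1)$, $(0,2,1)$ or $(1,1,0)$, according as its number of leading zeros is $0$, $1$ or $2$ modulo three.
These are the three retrodictive states.
The first has probability $1/2$, and in it $Y_1=1$ with probability $3/4$.
In the other two, $Y_1=0$.
For $k=1$, a uniform default bit and the Glauber law, we obtain
\begin{equation}
c_+=\frac{\pi^2}{16},\qquad
c_-=\frac12\Big(\frac{\pi}{6}\Big)^2+\frac12\Big(\frac{\pi}{2}\Big)^2=\frac{5\pi^2}{36},\qquad
c_{\rm buf}=\frac{\pi^2}{4}.
\end{equation}

The ratio $c_{\rm buf}/c_-$ is unbounded.
Let a correlated two-state Markov chain emit a fair bit in its first state, and the symbol $2$ in its second state, which has stationary probability $\epsilon$.
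Take $k=1$ and $q=(1/2,1/2,0)$.
The retrodictive state reveals only whether $Y_1=2$.
Hence $c_-=\epsilon\Len^2(q,\delta_2)$, whereas $c_{\rm buf}\ge(1-\epsilon)\Len^2(q,\delta_0)$.

\subsection{Patterns that are not singular.}
\label{sec:nonsing}
For every pattern other than the default sequence, the least dissipation of faithful generation is still of order $1/\tau$.
Its coefficient, however, can lie below $c_-$.

\begin{theorem}
\label{thm:nonsing}
Fix any of the three rate laws.
(i) For every pattern, each faithful sequence satisfies $\liminf\tau\sigma\ge c_+$.
(ii) Let $k=1$ and let $q$ be uniform on $\{0,1\}$.
For each $0<\alpha\le1/4$ there is a binary pattern with $c_-=\Len^2(q,\delta_0)$ that admits a faithful family with $\limsup\tau\sigma\le C\alpha^2$, where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:nonsing}.
Taking $\alpha$ small shows that the singularity assumption cannot be removed from Theorem~\ref{thm:lower}.

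\section{Discussion}
\subsection{Why retrodiction sets the cost.}
The bound $c_+$ comes from applying a speed limit separately for each output history.
It misses a constraint imposed by cyclic operation.
To keep $D$ small, the machine must hold an accurate retrodiction of its past output, and must carry it almost unchanged through the step.
Parts of the ensemble with different retrodictive states therefore cannot be mixed.
Each must be transported from $q$ to its own distribution of $Y_1$, at total cost $c_-/\tau$.

If the retrodictive states fill an interval, the machine can instead mix nearby states many times, losing only a little information in each contact.
This is the mechanism behind Theorem~\ref{thm:nonsing}(ii).
In a singular pattern, too little probability lies between the states for it to work.

\subsection{Conclusion and outlook.}
We have found the first finite-speed correction to the minimum cost of generating singular patterns.
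The correction separates memories that are equally good in the quasistatic limit, and it gives the retrodictive state a role in the kinetics of generation.

The results are asymptotic in $\tau$, with the pattern and word length fixed.
The lower bounds remain valid if the memory's rates are also constrained, but the constructions need a fast memory.
Three problems remain open: the optimum for a slow memory, the optimum for exact generation with infinitely many causal states, and the coefficient for non-singular patterns, which lies between $c_+$ and $c_-$.

\appendix
\section{A speed limit with approximately conserved information}
\label{app:speed}
Throughout the appendices, $C$ denotes a constant that depends at most on $k$ and the alphabet, and $\|\cdot\|$ is the Euclidean norm.
We first record some standard properties of the length.

\begin{lemma}
\label{lem:length}
The function $\Len^2$ is jointly convex, homogeneous of degree one and continuous.
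Moreover, $\Len$ obeys the triangle inequality, and $\Len^2(a,b)\le C\|a-b\|_1$.
\end{lemma}
\begin{proof}
Convexity and homogeneity are inherited from the integrand of Eq.~\eqref{eq:length}.
The triangle inequality follows by concatenating curves and optimizing the time given to each.
For $x\sim x'$, the curve $p_{x'}=1-p_x=\sin^2(\pi s/2)$ has action at most $\pi^2$, because $m(p,1-p)\ge p(1-p)$.
Thus $\Len(\delta_x,\delta_y)\le k\pi$ for all words $x,y$.
Convexity, applied to a maximal coupling of $a$ and $b$, gives the last bound.
Continuity follows from that bound, the triangle inequality and homogeneity.
\end{proof}

\begin{lemma}
\label{lem:speed}
Consider a sequence of single steps with $\tau\to\infty$, obeying items 2 and 3 of Definition~\ref{def:gen}.
Each comes with a variable $U$, on a fixed finite set, that is conditionally independent of the trajectory given $R(0)$.
The word $X(0)\sim q$ is independent of $(U,R(0))$.
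Put
\[
\eta(t):=\PP(U=\cdot\,|Z(t)),\qquad \Delta:=H(U|Z(\tau))-H(U|Z(0)).
\]
Suppose that $\tau\Delta\le M$ for a constant $M$, that $(\eta(0),X(\tau))$ converges in distribution to $(\xi,Y)$, and that each coordinate of $\xi$ has a singular distribution.
Then
\[
\liminf\tau\Sigma\ge\E\,\Len^2\big(q,\PP(Y|\xi)\big).
\]
\end{lemma}
\begin{proof}
Pass to a subsequence on which $\tau\Sigma$ tends to its lower limit, which we may assume is finite.
Then $\Sigma\to0$ and $\Delta\to0$.

\textbf{(1) The posterior hardly moves.}
Let $\eta_z:=\PP(U=\cdot\,|Z(t)=z)$.
The vectors $p_z\eta_z$ solve the master equation, so $p_z\dot\eta_z=\sum_{z'}f_{z'z}(\eta_{z'}-\eta_z)$.
For a smooth function $\chi$ on the unit cube, write $\chi_z:=\chi(\eta_z)$ and
$B_\chi(a,b):=\chi(a)-\chi(b)-\nabla\chi(b)\cdot(a-b)$.
The product $p_z\chi_z$ is a Lipschitz function of $p_z\eta_z$, and so is absolutely continuous in time.
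For almost every $t$,
\begin{equation}
\label{eq:chain}
\frac{d}{dt}(p_z\chi_z)=\sum_{z'\ne z}\big[f_{z'z}\chi_{z'}-f_{zz'}\chi_z-f_{z'z}B_\chi(\eta_{z'},\eta_z)\big].
\end{equation}
At almost every time with $p_z=0$, all fluxes at $z$ vanish and both sides are zero.
Summing over $z$ gives
\begin{equation}
\label{eq:gap}
\E\chi(\eta(0))-\E\chi(\eta(t))=\int_0^t\sum_{z\ne z'}f_{zz'}B_\chi(\eta_z,\eta_{z'})\,dt' .
\end{equation}
Take $\chi=\|\cdot\|^2$ and use $\eta(t)=\E[\eta(0)|Z(t)]$.
For every $t$, we obtain
\begin{equation}
\label{eq:qv}
\E\|\eta(0)-\eta(t)\|^2\le\int_0^\tau\sum_{z\ne z'}f_{zz'}\|\eta_z-\eta_{z'}\|^2\,dt'=\E\|\eta(0)-\eta(\tau)\|^2\le2\Delta .
\end{equation}
The last step is Pinsker's inequality, since $\E\,\KL(\eta(0)\|\eta(\tau))=\Delta$.

\textbf{(2) A weighted word distribution almost obeys a continuity equation.}
Let $0\le\chi\le1$ be smooth, and define $P_x(t):=\sum_rp_{(r,x)}\chi_{(r,x)}$.
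When Eq.~\eqref{eq:chain} is summed over $r$, its first two terms cancel for memory jumps.

Call a pair $e=\{z,z'\}$ joined by a symbol change a \emph{tape edge}.
Write $f=f_{zz'}$, $f'=f_{z'z}$, $J_e=f-f'$ and $m_e=m(p_z,p_{z'})$.
By Eq.~\eqref{eq:flux}, its entropy production rate satisfies
\[
s_e:=J_e\ln(f/f')\ge|J_e|\ln(1+|J_e|/m_e).
\]
Fix $0<\epsilon\le1$, and call $e$ \emph{gentle} when $|J_e|\le\epsilon m_e$.
Then
\begin{equation}
\label{eq:gentle}
J_e^2/m_e\le(1+\epsilon)s_e\quad\text{if $e$ is gentle},\qquad
|J_e|\le s_e/\ln(1+\epsilon)\quad\text{otherwise}.
\end{equation}
Set $\hat J_e:=\min(\chi_z,\chi_{z'})J_e$ on gentle edges, and $\hat J_e:=0$ on the others.
We have $f\chi_z-f'\chi_{z'}=\min(f,f')(\chi_z-\chi_{z'})+J_e\chi_*$, where $\chi_*$ is one of $\chi_z,\chi_{z'}$.
On a gentle edge, $\max(f,f')\le2m_e$.
Hence, on every tape edge,
\begin{equation}
\label{eq:rem}
|f\chi_z-f'\chi_{z'}-\hat J_e|\le n_e|\chi_z-\chi_{z'}|+\frac{s_e}{\ln(1+\epsilon)},\qquad n_e:=\min(f+f',2m_e).
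\end{equation}
Let $g_e$ be the smaller of $\|\nabla\chi(\eta_z)\|$ and $\|\nabla\chi(\eta_{z'})\|$.
Taylor's theorem gives $|\chi_z-\chi_{z'}|\le g_e\|\eta_z-\eta_{z'}\|+O(\|\eta_z-\eta_{z'}\|^2)$, with a constant depending only on $\chi$.
Since $n_e\le p_z+p_{z'}$,
\[
\sum_en_eg_e^2\le d\,\E\|\nabla\chi(\eta(t))\|^2=d\,\E\|\nabla\chi(\xi)\|^2+o(1),
\]
uniformly in $t$, by Eq.~\eqref{eq:qv}.
Since also $n_e\le f+f'$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:qv} give
\[
\int_0^\tau\sum_en_e|\chi_z-\chi_{z'}|\,dt\le\sqrt{2dM\,\E\|\nabla\chi(\xi)\|^2}+o(1).
\]
The terms $B_\chi$ in Eq.~\eqref{eq:chain} have total size $O(\Delta)$, and the last term of Eq.~\eqref{eq:rem} integrates to $O(\Sigma)$.
Let $\hat J_{xx'}$ be the sum of $\hat J_e$ over memory states.
Each edge has two ends, so
\begin{equation}
\label{eq:source}
\dot P+\dv\hat J=v,\qquad
\int_0^\tau\|v\|_1\,dt\le\kappa(\chi)+o(1),\qquad
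\kappa(\chi):=\sqrt{8dM\,\E\|\nabla\chi(\xi)\|^2}.
\end{equation}
None of these estimates depends on the number of memory states.

\textbf{(3) Removing the source.}
Let $v_\pm$ be the positive and negative parts of $v$, and put $\tilde P(t):=P(t)+\int_0^tv_-+\int_t^\tau v_+$.
Then $\tilde P\ge P$, and $\tilde P$ obeys the continuity equation with current $\hat J$ exactly.
The mobility is nondecreasing, and is superadditive because it is concave and homogeneous.
Therefore
\[
m(\tilde P_x,\tilde P_{x'})\ge\sum_e\min(\chi_z,\chi_{z'})\,m_e,
\]
where the sum is over tape edges joining the words $x$ and $x'$.
Rescaling time, and using the Cauchy--Schwarz inequality and Eq.~\eqref{eq:gentle},
\begin{equation}
\label{eq:action}
\Len^2\big(\tilde P(0),\tilde P(\tau)\big)\le(1+\epsilon)\,\tau\int_0^\tau\sum_e\min(\chi_z,\chi_{z'})\,s_e\,dt .
\end{equation}
Also, $P(0)\to\E[\chi(\xi)]q$ by the independence of $X(0)$, and $P(\tau)\to\E[\chi(\xi)\delta_Y]$ by Eq.~\eqref{eq:qv}.

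Now let $\{\chi^i\}$ be a finite smooth partition of unity on the cube.
Sum Eq.~\eqref{eq:action} over $i$, and pass to a further subsequence on which the endpoints converge.
We obtain pairs $(a_i,b_i)$ of equal mass such that
\begin{equation}
\label{eq:pairs}
(1+\epsilon)\lim\tau\Sigma\ge\sum_i\Len^2(a_i,b_i),
\end{equation}
where $a_i$ and $b_i$ are within $\ell^1$-distance $\kappa(\chi^i)$ of $\E[\chi^i(\xi)]q$ and $\E[\chi^i(\xi)\delta_Y]$ respectively.

\textbf{(4) Using singularity.}
We remove $\kappa$ by a device familiar from gradient energies with respect to singular measures~\cite{BBS}.
For $\delta>0$, choose a compact Lebesgue-null subset of $[0,1]$ that contains all coordinates of $\xi$ with probability at least $1-\delta$.
Choose a smooth $\psi:[0,1]\to[0,1]$ that vanishes on this set and has integral at least $1-\delta$.
Let $\Phi$ act on each coordinate of the cube by $s\mapsto\int_0^s\psi$.
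It moves each coordinate by at most $\delta$.
Its derivative is bounded by one, and vanishes at $\xi$ with probability at least $1-\delta$.
Thus, as $\delta\to0$, we have $\chi^i\circ\Phi\to\chi^i$ uniformly and $\kappa(\chi^i\circ\Phi)\to0$.
Apply Eq.~\eqref{eq:pairs} to the partition $\{\chi^i\circ\Phi\}$, and let $\delta$ and $\epsilon$ tend to zero:
\[
\lim\tau\Sigma\ge\sum_i\Len^2\big(\E[\chi^i(\xi)]q,\ \E[\chi^i(\xi)\delta_Y]\big).
\]
Let the $\chi^i$ approach the indicators of the cells of a grid whose faces carry no probability.
The right side tends to $\E\,\Len^2(q,\PP(Y|\text{cell of }\xi))$.
Refining the grid and using martingale convergence completes the proof.
\end{proof}

\section{Protocols}
\label{app:protocols}
We first make memory updates negligible.
The use of spare states for this purpose is standard~\cite{OKW}.

\begin{lemma}
\label{lem:mem}
Given the joint distribution of memory and word, any transition rule $\PP(r'|r,x)$ can be applied exactly to the memory, with the word frozen.
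With spare memory states, this takes arbitrarily little time and entropy production.
\end{lemma}
\begin{proof}
Add an initially empty memory state for each pair $(r,r')$, and treat each word $x$ separately.
In a first stage, move probability $p_{(r,x)}\PP(r'|r,x)$ from $r$ to $(r,r')$ at constant current.
In a second stage, move it from $(r,r')$ to $r'$.
On an edge with current $J>0$, use forward flux $B+J$ and backward flux $B$, and obtain the rates by dividing by the occupation probabilities.
In each stage the active edges form disjoint stars.
In the first stage all probability starts at their centres, and in the second it all ends there, so the transition rule is exact.
Each edge produces entropy at the rate $J\ln(1+J/B)$, which vanishes as $B\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:drive}
For every word distribution $b$, there is a protocol of duration $\tau$ that starts from $q$ and has $\tau\Sigma\le\Len^2(q,b)+o(1)$.
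It uses a scratch memory that is blank at both ends.
It ends exactly at $b$ under the square-root law, and within $O(\tau^{-2})$ of $b$ under the other laws.
Both error terms are uniform in $b$.
\end{lemma}
\begin{proof}
\textbf{(1) Changing one known symbol.}
Given a long time $\theta$, let the probability of the new symbol be $a(t)=\sin^2(\pi t/2\theta)$.
Use the rates $w=a+\dot a$ and $w'=1-w$, which solve the two-state master equation.
Stop when $1-a=\rho:=4\pi^2/\theta^2$, which happens before time $\theta-1$.
Until then $\dot a/(1-a)\le1/2$, so the rates obey all three laws.
The entropy production rate is
\[
\dot a\ln\Big(1+\frac{\dot a}{a}\Big)-\dot a\ln\Big(1-\frac{\dot a}{1-a}\Big)\le\frac{2\dot a^2}{a(1-a)}=\frac{2\pi^2}{\theta^2}.
\]
Under the square-root law, use one more unit of time to empty the old symbol.
Let its probability be $\lambda=\rho(1-t)$, with forward flux $\lambda+\rho$ and backward flux $\lambda$.
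Then $ww'=(\lambda+\rho)/(1-\lambda)\le1$ for $\rho\le1/3$, and the added entropy production is $2\rho\ln2$.

\textbf{(2) Small corrections.}
Suppose the present and desired distributions differ by at most $3\delta$ in $\ell^1$.
By Lemma~\ref{lem:mem}, the memory can read the word $x$, draw a destination $y$ from a maximal coupling, and store $(x,y)$.
If $x\ne y$, change the differing symbols one at a time as in (1).
Then erase the record.
With total duration $\sqrt\delta\,\tau$ and $\tau$ large, this produces entropy at most $C\sqrt\delta/\tau$.
It fails with probability at most $C/\tau^2$, and never fails under the square-root law.

\textbf{(3) Following a positive curve.}
Let $p(s)$ be a strictly positive polygonal curve, to be followed in time $\theta$.
For a vector $\phi$ with zero sum, use the fluxes
\[
f_{xx'}=m(p_x,p_{x'})\min(1,e^{\phi_x-\phi_{x'}}).
\]
These obey the rate law, and satisfy detailed balance for the energies $\beta E_x=\phi_x-\ln p_x$.
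The map $\phi\mapsto\dv J$ is continuously differentiable.
Its derivative at zero is the graph Laplacian $G_p$ with weights $m(p_x,p_{x'})$, which is invertible on zero-sum vectors.
By the inverse function theorem, $\dv J=-\dot p/\theta$ has a solution $\phi=-G_p^{-1}\dot p/\theta+o(1/\theta)$, uniformly for bounded $\dot p$ and for $p$ bounded away from zero.
The entropy production rate is $\phi\cdot\dv J$, so
\[
\theta\Sigma=\int_0^1\dot p\cdot G_p^{-1}\dot p\,ds+o(1).
\]
By Thomson's principle, this integral is the least action of any current that produces the curve.

\textbf{(4) Assembly.}
Fix a small $\delta>0$, and write $a^\delta$ for the mixture of $a$ with weight $\delta$ of the uniform distribution.
Choose a finite $\delta$-net of word distributions in $\ell^1$.
For each net point $b_0$, there is a positive polygonal curve from $q^\delta$ to $b_0^\delta$ of action at most $\Len^2(q,b_0)+\delta$.
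To obtain it, mix a nearly optimal curve with the constant uniform curve, and then average its current over short time intervals.

Given $b$, pick a net point $b_0$ within $\delta$ of it.
Move from $q$ to $q^\delta$ by (2), follow the curve by (3) for time $(1-3\sqrt\delta)\tau$, and move from $b_0^\delta$ to $b$ by (2).
If the first correction is inexact, start the polygon from the distribution actually reached, which changes its least action by $o(1)$.
By Lemma~\ref{lem:length}, $\tau\Sigma\le\Len^2(q,b)+C\sqrt\delta+o(1)$.
This is uniform in $b$ because the net is finite.
Finally, let $\delta$ tend to zero sufficiently slowly with $\tau$.
\end{proof}

\section{Choice of memory}
\label{app:memory}
The next construction combines the delay buffer of Ref.~\cite{Garner} with the retrodictive state merging of Ref.~\cite{LC}.
The convergence $D_K\to0$ below is a form of Birch's bounds on the entropy rate~\cite{Birch}.

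\begin{lemma}
\label{lem:merge}
If a pattern has finitely many causal states, then $S^-$ almost surely lies in a countable set, so the pattern is singular.
There are models that generate it exactly, with $D\to0$ and $\E\,\Len^2(q,\PP(Y_1|R_0))\to c_-$.
\end{lemma}
\begin{proof}
Let $S_n$ be the causal state after word $n$.
It is a function of $S_{n-1}$ and $Y_n$.
The delay buffer of $K$ words is the model with memory $B_0=(Y_{1:K},S_K)$.
By Eq.~\eqref{eq:D}, it discards $D_K=h-H(Y_0|Y_{1:K}S_K)\ge0$.
The chain rule gives
\[
\sum_{K=0}^{n-1}D_K=nh-H(Y_{1:n}|S_n)\le I(Y_{1:n};S_n)\le H(S_0),
\]
so $D_K\to0$.

Define the merged memory $R_0^K:=\PP(\pY\in\cdot\,|B_0)$, which takes finitely many values, and define $R_n^K$ by shifting.
The past is independent of $(Y_1,B_1)$ given $B_0$, and depends on $B_0$ only through $R_0^K$.
Hence $\pY\to R_0^K\to(Y_1,R_1^K)$ is a Markov chain.
By induction on $n$, the model with rule $\PP(Y_1,R_1^K|R_0^K)$ reproduces the distribution of $(Y_{1:n},R_n^K)$, and so generates the pattern exactly.
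It also discards $D_K$, because $H(Y_0|R_0^K)=H(Y_0|B_0)$.

Next, $R_0^K=\sum_sb_K(s)\PP(\pY\in\cdot\,|S_0=s)$, where
\[
b_K(s)\propto\PP(S_0=s)\,\PP(Y_{1:K}|S_0=s)\,\mathbf 1\{Y_{1:K}\text{ leads }s\text{ to }S_K\}.
\]
Almost surely, the support of $b_K$ is nondecreasing in $K$.
When the support does not grow, all weights are multiplied by the same factor $\PP(Y_{K+1}|S_K)$, and $b_{K+1}=b_K$.
Thus $R_0^K$ is eventually constant in $K$.

For $U=Y_{-L+1:0}$, we have $H(U|\fY)=Lh$, and so Eq.~\eqref{eq:D} gives
\[
\E\,\KL\big(\PP(U|B_0)\,\|\,\xi^L\big)=Lh-H(U|B_0)\le LD_K\to0 .
\]
The eventual value of $R_0^K$ is therefore $S^-$.
This proves countability, and shows that $(R_0^K,Y_1)$ converges to $(S^-,Y_1)$ in total variation.
Since $\Len^2$ is bounded and continuous on pairs of distributions, the mean squared length converges to $c_-$.
\end{proof}

\begin{lemma}
\label{lem:coarse}
For every pattern, there are models whose block probabilities and entropy rates converge to the pattern's, with $D\to0$ and $\E\,\Len^2(q,\PP(Y_1|R_0))\le c_-$.
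\end{lemma}
\begin{proof}
Take increasingly fine finite partitions, indexed by $j$, that generate the Borel sets of the space of retrodictive states.
Let $R_0$ be the cell containing $S^-$, and define $R_n$ by shifting.
Consider the model with rule $\PP(Y_1,R_1|R_0)$.
Jensen's inequality gives the bound by $c_-$.

For $U=Y_{-n+1:0}$, the variables $R_0,Y_1,R_1$ are functions of $\fY$, so
\[
I(U;Y_1R_1|R_0)\le H(U|R_0)-H(U|\fY)=:\epsilon_{j,n}.
\]
By martingale convergence, $\epsilon_{j,n}\to0$ as $j\to\infty$.
By Pinsker's inequality, the $\ell^1$-distance between the true and modelled distributions of $(Y_{1:n},R_n)$ grows by at most $\sqrt{2\epsilon_{j,n}}$ from $n$ to $n+1$.
Hence the block probabilities converge.

The entropy rate is upper semicontinuous in the block probabilities, so the models' rates satisfy $\limsup h_j\le h$.
On the other hand, $h_j\ge H(Y_1|R_1)\ge H(Y_1|Y_2Y_3\cdots)=h$.
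Thus $h_j\to h$, and $D=h_j-H(Y_1|R_1)\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonsing}}
\label{app:nonsing}
\subsection{The bound for all patterns.}
Let $U=Y_{-L+1:0}$, and use the notation of Lemma~\ref{lem:speed}.
Let $\Sigma_u$ be the entropy production of the step conditioned on $U=u$.
The conditioned fluxes are $f_{zz'}\eta_z(u)/\PP(u)$, so
\[
\sum_u\PP(u)\Sigma_u=\Sigma+\int_0^\tau\sum_{z\ne z'}f_{zz'}\KL(\eta_z\|\eta_{z'})\,dt .
\]
Equation~\eqref{eq:gap} did not use singularity.
Apply it to $\chi(\eta)=\sum_u(\eta(u)+\delta)\ln(\eta(u)+\delta)$ and let $\delta\to0$.
By Fatou's lemma, the integral above is at most $\Delta\le D$.
Hence $\sum_u\PP(u)\Sigma_u\le\sigma$.

For each $u$ of positive target probability, apply Lemma~\ref{lem:speed} to the conditioned step, with a constant in place of $U$.
This gives $\liminf\tau\Sigma_u\ge\Len^2(q,\PP(Y_1|u))$.
Averaging over $u$ and letting $L\to\infty$ proves (i).

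\subsection{A pattern that beats $c_-$.}
\textbf{The pattern.}
On $[0,1]$, define
\[
F_0(s)=\tfrac12s+\alpha s(1-s),\qquad F_1(s)=\tfrac12(1+s)-\alpha s(1-s).
\]
These map $[0,1]$ onto its two halves.
Their derivatives lie in $[1/4,3/4]$ and sum to one.
Define a chain backwards in time: given $s_n$, draw $Y_n=y$ with probability $F_y'(s_n)$, and set $s_{n-1}=F_{Y_n}(s_n)$.
The uniform distribution is invariant, and the pattern is the resulting stationary sequence $(Y_n)$.
By contraction, $s_0$ equals
\[
\hat s(\fY):=\lim_{n\to\infty}F_{Y_1}\circ\cdots\circ F_{Y_n}(0).
\]
Since $\PP(Y_0=0|\fY)=\frac12+\alpha(1-2s_0)$, the state $S^-$ determines $s_0$, and hence $Y_1$ almost surely.
Thus $c_-=\Len^2(q,\delta_0)$.

\textbf{The generator.}
We use repeated contacts between equally populated states, as in a counterflow heat exchanger~\cite{MP} and in memory-assisted thermal processes~\cite{COK}.
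Let $N=\lfloor\tau\rfloor$, and let the memory between steps be uniform on $\{1,\dots,N\}$.
It is simplest to describe a step backwards.

Given $R_1$, draw $s_1$ uniformly from the $R_1$th of $N$ equal cells of $[0,1]$.
Draw $Y_1=y$ with probability $F'_y(s_1)$.
Let the \emph{position} $j$ be the cell containing $F_y(s_1)$ among $2N$ equal cells.
The position is uniform, and it determines the tape symbol through the string $0^N1^N$.

Now perform rounds $n=1,\dots,N-1$.
In round $n$, group the positions $N-n+1,\dots,N+n$ into $n$ adjacent pairs.
Each pair carries the symbols $01$.
Give its two positions a common memory value, and let the symbol flip at rate $1/2$ in both directions for unit time.
Then assign symbol $1$ to the left position and symbol $0$ to the right.
Unpaired positions stay frozen.
After round $n$, the positions carry the string $0^{N-n}(10)^n1^{N-n}$.
The position stays uniform, so the flips carry no current and produce no entropy.

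The final string is $(01)^N$.
If $j'$ is the final position, set $R_0=\lceil j'/2\rceil$.
The tape symbol is then uniform and independent of $R_0$.
The generator is the time reversal of this step.
The reverse of a memory operation is a memory operation, and the equilibrium flips are their own reverse.
By Lemma~\ref{lem:mem}, it obeys all three rate laws, fits in time $\tau$, and can have $\Sigma\le\tau^{-2}$.

\textbf{Its dissipation.}
Once a trajectory meets a pair, it meets one in every later round.
Let $e_n=\pm1$ be the side on which it leaves its pair in round $n$.
The centre of its next pair is displaced by $e_n$, and $e_{n+1}=e_n$ exactly when its symbol ends that next round unchanged.
Hence $\E[e_ne_{n+l}]=\exp(-l)$, and $\E[(j'-j)^2|j]\le CN$.

In stationary operation we therefore have $s_{n-1}=F_{Y_n}(s_n)+\nu_n$, with $\E\nu_n^2\le C/N$.
Since the maps contract by $3/4$, Minkowski's inequality gives $\E(s_0-\hat s)^2\le16\,\E\nu_1^2$, where $\hat s$ is evaluated on the generator's output.
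The memory $R_0$ is a function of $s_0$, and $Y_0$ is independent of $\fY$ given $s_0$.
Write $F'(s)$ for the distribution $(F_0'(s),F_1'(s))$.
Then
\[
D=H(Y_0|\fY)-H(Y_0|R_0)\le\E\,\KL\big(F'(s_0)\,\|\,F'(\hat s)\big)\le\tfrac{64}{3}\alpha^2\,\E(s_0-\hat s)^2\le\frac{C\alpha^2}{N},
\]
where the second inequality bounds relative entropy by the $\chi^2$-divergence.

Finally, each $s_n$ is uniform and the noise $\nu_n$ vanishes as $N\to\infty$, so the block probabilities converge to the pattern's.
Also, $H(Y_0|R_0)$ tends to the pattern's entropy rate and $D\to0$, so the entropy rate converges.
The family is thus faithful, and $\limsup\tau\sigma\le C\alpha^2$.
This proves (ii). \qed

\end{document}
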